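\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rema}{Remark}[section]
\numberwithin{equation}{section}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\1{{\bf 1}}
\def\eps{\varepsilon}
\def\QED{\hfill$\square$\vskip 3mm}

\begin{document}

\title{Extremes of sums under pairwise independence, and the height of a busy period under Berman's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\begin{minipage}{13.5cm}
{\bf Abstract}: We study the height of the Anick--Mitra--Sondhi model without Markov or mixing assumptions. First we prove a general fact. If the coordinates of a random vector are pairwise independent and have a fixed nondegenerate law with all exponential moments, then the largest coordinate of a sum of $N$ independent copies has the same asymptotic law as under full independence. This holds for dimensions below an explicit exponential rate, and for all dimensions if the law has a top atom of mass above $1/2$. Second, we superpose $N$ independent copies of any stationary on-off source with finite switching rate and correlations $o(1/\log t)$. The set of visits to an interior large deviation level is asymptotically Poisson. If the source is off more than half of the time, the height of a busy period has the same asymptotic law as in the Markov case. Third, for renewal sources that are off more than half of the time, with spread-out cycles whose tail is $o(1/(t\log t))$, the correlation condition is also necessary for this law, and we determine exactly when the height obeys a central limit theorem.
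\end{minipage}\end{center}

\section{Introduction and statement of the results}

The birth-and-death process on $\{0,1,\dots,N\}$ with rates
$$q_{k,k+1}=(N-k)\nu,\qquad q_{k,k-1}=k\mu$$
counts the active sources in the model of Anick, Mitra and Sondhi \cite{AMS}. It is a sum of $N$ independent two-state Markov chains, and its extreme values can be computed explicitly. We ask how much must be known about a general source in order to determine these extremes.

By a {\it source} we mean a stationary right-continuous $\{0,1\}$-valued process $(\xi_t)_{t\in\R}$ that switches on a mean number $\beta\in(0,\infty)$ of times per unit time. Put
$$p=\P(\xi_0=1),\quad q=1-p,\quad \nu=\beta/q,\quad \mu=\beta/p,\quad \rho=\nu/\mu=p/q,$$
and let $r(t)={\rm Corr}(\xi_0,\xi_t)$. Let $X_t$ be the sum of $N$ independent copies of $\xi_t$. Almost surely all jumps of $X$ are $\pm1$. Write
\begin{equation}\label{lambda}
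\pi_k=\binom Nk p^kq^{N-k},\qquad \lambda_N(k)=|k\mu-(N-k)\nu|\,\pi_k .
\end{equation}

A {\it busy period} is a maximal interval on which $X_t>0$. Busy periods start at rate $\lambda_N(0)$. The {\it height} $H_N$ is the maximum of $X$ over a typical busy period, that is,
\begin{equation}\label{palm}
\P(H_N\ge k)=\frac{\E\,\#\{\text{busy periods that start in $(0,1]$ and reach }k\}}{\lambda_N(0)} .
\end{equation}
For a Markov source this is the usual height of an excursion from $0$. For $\rho<1$, let $\alpha\in(p,1)$ solve $\alpha^\alpha(1-\alpha)^{1-\alpha}=\rho^\alpha$. Videla found the asymptotic mean of the height, and Wang, Wu and Zhu studied its fluctuations.

\begin{thm}[\cite{V,WWZ}]\label{old}
For the birth-and-death process with $\rho<1$, we have $\E H_N/N\to\alpha$ and ${\rm Var}(H_N)/N\to\alpha^2/\rho$. Moreover, $(H_N-\E H_N)/\varphi(N)\to0$ in probability whenever $\varphi(N)/\log N\to\infty$.
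\end{thm}

A busy period is exponentially long, so $H_N$ is the largest of exponentially many dependent sums. Our first result shows that the law of such a maximum can be determined by two-point information.

\begin{thm}\label{pair}
Let $F$ be a nondegenerate law on $\R$ such that $\int e^{\theta z}F(dz)<\infty$ for all real $\theta$. Let $b$ be its mass at the right endpoint of its support, with $b=0$ if that endpoint is infinite. For each $N$, let $(Y_1,\dots,Y_d)$, $d=d_N$, have pairwise independent coordinates of law $F$, and let $(S_1,\dots,S_d)$ be the sum of $N$ independent copies of this vector. Suppose that
\begin{equation}\label{dim}
b>\frac12\qquad\text{or}\qquad \limsup_{N\to\infty}\frac{\log d_N}N<\log\frac1b ,
\end{equation}
where $\log(1/0)=\infty$. Then
$$\lim_{N\to\infty}\ \sup_{x\in\R}\Big|\P\Big(\max_{t\le d}S_t\le x\Big)-\P(S_1\le x)^d\Big|=0 .$$
\end{thm}

\begin{rema}\rm
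The condition $b>1/2$ cannot be relaxed to $b\ge1/2$. Take $Y_t=\1\{U\cdot t=0\}$ for $t\in\mathbb F_2^N\setminus\{0\}$, with $U$ uniform on $\mathbb F_2^N$. Then $\P(\max_t S_t<N)$ is the probability that a uniform $N\times N$ matrix over $\mathbb F_2$ is invertible. It tends to $\prod_{i\ge1}(1-2^{-i})\approx0.289$, whereas $\P(S_1<N)^d\to e^{-1}$.
\end{rema}

For sources we replace pairwise independence by Berman's condition
\begin{equation}\label{berman}
\lim_{t\to\infty}r(t)\log t=0 .
\end{equation}
Call an integer sequence $k=k_N$ a {\it rare level} if $k/N$ converges to a point of $(0,1)\setminus\{p\}$, or if $k\equiv0$ and $\rho<1$. Let $\mathcal Z_N(k)$ be the closure of $\{t\ge0:X_t=k\}$. Convergence of random closed sets refers to the Fell topology.

\begin{thm}\label{visits}
Consider any source satisfying \eqref{berman}. If $k$ is a rare level and $T_N\lambda_N(k)\to y\in(0,\infty)$, then $T_N^{-1}\mathcal Z_N(k)$ converges in law to the set of points of a Poisson process of rate $y$. For two such levels on opposite sides of $pN$, with the same $T_N$, the convergence is joint and the limits are independent.
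\end{thm}

In particular $\P(\max_{0\le t\le T_N}X_t<k)\to e^{-y}$ when $k>pN$. To describe the height, put
$$\kappa=\log\frac{\alpha}{\rho(1-\alpha)},\qquad
a_N=a_N(\rho)=\alpha N+\frac1\kappa\log\frac{\alpha-\rho(1-\alpha)}{\rho\sqrt{2\pi\alpha(1-\alpha)N}} .$$

\begin{thm}\label{height}
For any source with $\rho<1$ satisfying \eqref{berman},
\begin{equation}\label{logistic}
\lim_{N\to\infty}\ \sup_{k\in\mathbb Z}\Big|\P(H_N\ge k)-\frac1{1+e^{\kappa(k-a_N)}}\Big|=0 .
\end{equation}
\end{thm}

Finally we go beyond \eqref{berman}. A {\it renewal source} has independent off and on periods, distributed as positive variables $\tau_0$ and $\tau_1$ with means $1/\nu$ and $1/\mu$. Put $\psi_i(t)=\E(\tau_i-t)^+/\E\tau_i$. Recall that a law is {\it spread out} if one of its convolution powers has an absolutely continuous component.

\begin{thm}\label{renewal}
Consider a renewal source with $\rho<1$. Suppose that $\tau_0+\tau_1$ is spread out and
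\begin{equation}\label{tail}
\P(\tau_0+\tau_1>t)=o\big(1/(t\log t)\big).
\end{equation}
\begin{enumerate}
\item[\rm(a)] The statements \eqref{berman}, \eqref{logistic} and $(\psi_0(t)+\psi_1(t))\log t\to0$ are equivalent.
\item[\rm(b)] Some deterministic centering and scaling of $H_N$ converges to the standard normal law if and only if $\psi_0(t)\log t\to\infty$.
\item[\rm(c)] If $\psi_0(t)\log t\to\gamma<\infty$, there are constants $\tilde a_N$ such that
\begin{equation}\label{mixture}
\lim_{N\to\infty}\ \sup_{k\in\mathbb Z}\Big|\P(H_N\ge k)-\E\frac1{1+e^{\kappa(k-\tilde a_N+\alpha\Pi)}}\Big|=0,
\end{equation}
where $\Pi$ is Poisson with mean $\gamma/\log(1+\rho)$.
\end{enumerate}
\end{thm}

\begin{rema}\rm
Since the means are finite, \eqref{tail} holds whenever $t\,\P(\tau_0+\tau_1>t)$ is eventually nonincreasing. As an example, let $\tau_1$ be exponential and $\P(\tau_0>t)\sim t^{-1}(\log t)^{-1-a}$. Then \eqref{logistic} holds for $a>1$, and a Poisson term appears at $a=1$. For $0<a<1$ the height is asymptotically normal, and the proof gives the scale $N^{(1-a)/2}$. Thus Gaussian fluctuations, which were sought in \cite{WWZ}, do occur for sufficiently heavy-tailed off periods. We do not treat the height for $\rho\ge1$, and we give no rates of convergence.
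\end{rema}

\begin{rema}\rm
For the Markov source, \eqref{logistic} can be read off from the exact formula in \cite{V}, and hitting times were analysed by Feuillet and Robert \cite{FR}. The rate \eqref{lambda} is the one predicted by Aldous's clumping heuristic \cite{A}. Condition \eqref{berman} comes from the Gaussian theory \cite{B}, where the covariance determines the process. Theorem \ref{renewal} is a counterpart of the Gaussian trichotomy of Mittal and Ylvisaker \cite{MY}. For general processes the classical theory assumes a mixing condition on joint laws of all orders \cite{LLR}. Theorems \ref{visits} and \ref{height} assume no such condition.

The closest predecessor of Theorem \ref{pair} that we know is the theorem of Hao, Huang, Livshyts and Tikhomirov \cite{HHLT} on the minimum distance of random linear codes, which comes with a superpolynomially small error. Their proof, influenced by \cite{LM}, sorts tuples of codewords by linear rank. Our division into good and bad tuples is an abstract form of that idea. For general pairwise independent variables, expected maxima are known up to constant factors \cite{K}. Gaussian approximation, as in \cite{CCK}, requires $\log d$ to be below a fractional power of $N$. Poisson statistics for the energies of particular random Hamiltonians are proved in \cite{BGK,CF}.
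\end{rema}

\section{Proofs}

Limits are taken as $N\to\infty$, possibly along a subsequence. The letters $c,C$ denote positive constants that may depend on fixed parameters but not on $N$. We write $[x]$ for the integer part of $x$.

We begin with four lemmas. The first two give a Poisson limit criterion, based on the following idea. If all proper parts of a tuple of coordinates are nearly independent but the whole tuple is not, Bessel's inequality leaves few choices for its last entry. A strict inequality then shows that, with high probability, no such tuple consists entirely of extreme coordinates.

Call a law on $[0,\infty)$ with mean one {\it admissible} if either
\begin{enumerate}
\item[(I)] it is nondegenerate and has no atom at $0$, or
\item[(II)] it is the law of $b^{-1}\1_E$, where $b=\P(E)\in(1/2,1)$.
\end{enumerate}

\begin{lemma}\label{strict}
Let $l\ge3$, and let $v_1,\dots,v_l$ have admissible laws. If $\E\prod_{j\in J}v_j=1$ for every proper subset $J$ of $\{1,\dots,l\}$, then $\E\prod_{j=1}^l v_j^{1-1/l}<1$.
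\end{lemma}

{\it Proof.} Put $U_i=\prod_{j\ne i}v_j$. Then
$$\prod_j v_j^{1-1/l}=\prod_iU_i^{1/l}\le \frac1l\sum_iU_i,$$
and $\E U_i=1$. So it suffices to exclude that $U_1=\dots=U_l$ almost surely. Suppose that this holds.

If all the laws have type (I), then $v_1=v_2$. This gives $1=\E v_1v_2=\E v_1^2>1$.

If both types occur, let $v_1$ have type (I) and let $v_2=b^{-1}\1_E$. Under the probability measure $v_3\cdots v_l\,d\P$ we have $v_2=v_1>0$, so $v_2=1/b$ almost surely. But $v_2$ has mean one under this measure.

Finally, let $v_j=b_j^{-1}\1_{E_j}$ for all $j$. Under $v_4\cdots v_l\,d\P$, the events $E_1,E_2,E_3$ are pairwise independent with probabilities $b_1,b_2,b_3$, and their three pairwise intersections coincide. Hence $b_1=b_2=b_3=b$, and their union has probability $3b-2b^2=1+(2b-1)(1-b)>1$.
\QED

Now suppose that for each $N$ we have a finite set $I$, an integer $n$, events $(A_t)_{t\in I}$, and nonnegative variables $(w_t)_{t\in I}$ of mean one, with
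$$n\to\infty,\qquad \log|I|\ge cn,\qquad \P(A_t)\le C/|I| .$$
Put $g_t=w_t-1$. Call $(t_1,\dots,t_m)\in I^m$ {\it $\delta$-good} if $|\E\prod_{j\in J}g_{t_j}|\le\delta$ for all $J\subset\{1,\dots,m\}$ with $|J|\ge2$, and {\it $\delta$-bad} otherwise. An index $t$ {\it occurs} if $A_t$ does, and a tuple occurs if all its entries do. Let $V_\delta$ be the maximum over $s$ of the number of $t$ such that $(s,t)$ is $\delta$-bad and occurs.

\begin{lemma}\label{poisson}
Assume the following.
\begin{enumerate}
\item[\rm(P1)] Each moment of $w_t$ is bounded uniformly in $t$ and $N$. Every weak limit point of the laws of $w_t$, as $N\to\infty$ with $t=t_N$, is admissible.
\item[\rm(P2)] For every $\delta>0$, $D_\delta:=\max_s\#\{t:|\E g_sg_t|>\delta\}\le e^{o(n)}$.
\item[\rm(P3)] For every $l\ge3$, uniformly on $I^l$,
$$\P\Big(\bigcap_{j}A_{t_j}\Big)\le |I|^{1-l}e^{o(n)}\Big(\E\prod_{j}w_{t_j}^{1-1/l}\Big)^n .$$
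\item[\rm(P4)] For every $\delta>0$ and $m\ge1$, $\E[V_\delta^m;V_\delta>1]\to0$.
\item[\rm(P5)] For every $m$ and all sufficiently small $\delta$, the sum of $|\P(\bigcap_jA_{t_j})-\prod_j\P(A_{t_j})|$ over the $\delta$-good $m$-tuples tends to $0$.
\end{enumerate}
Let $I_1,\dots,I_u\subset I$ be disjoint, with $\sum_{t\in I_a}\P(A_t)\to y_a$. Then the numbers of occurring indices in these sets converge jointly to independent Poisson variables with means $y_a$.
\end{lemma}

{\it Proof.} Fix $m$. There are $\delta,\eps>0$ with the following property for large $N$: if $3\le l\le m+1$ and all proper subtuples of $(t_1,\dots,t_l)$ are $\delta$-good, then
\begin{equation}\label{gain}
\E\prod_jw_{t_j}^{1-1/l}\le1-\eps .
\end{equation}
Otherwise (P1) would give a weak limit contradicting Lemma \ref{strict}. Decrease $\delta$ so that (P5) applies to $m$ and $m+1$, and so that every pair $(t,t)$ is bad for large $N$. We now omit $\delta$ from the terminology.

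Let $f$ be a product of at most $m$ of the variables $g_s$, and let $I'=\{t:|\E fg_t|>\delta\}$. Apply the Cauchy--Schwarz inequality to $f$ and $\sum_{t\in I'}\pm g_t$. For any $\delta'>0$ it gives
$$\delta^2|I'|^2\le C\sum_{s,t\in I'}|\E g_sg_t|\le C\delta'|I'|^2+CD_{\delta'}|I'| .$$
Taking $\delta'$ small, we get $|I'|\le e^{o(n)}$. So there is $D=e^{o(n)}$, which we may take to tend to infinity, such that each good tuple of length at most $m$ has at most $D$ bad extensions by one entry. In particular,
\begin{equation}\label{count}
\#\{\text{bad $l$-tuples}\}\le lD|I|^{l-1},\qquad l\le m+1 .
\end{equation}
Let $B$ be the event that some bad tuple of length between $3$ and $m+1$, all of whose proper subtuples are good, occurs. By (P3), \eqref{gain} and \eqref{count}, $\P(B)\le e^{-cn}$.

Let $W$ count the occurring indices, and let $W_l$ count the occurring good $l$-tuples. By (P5), $\E W_{m+1}\le C$. We claim that $W_m$ is uniformly integrable. Since $W_{m+1}\ge W_m(W-D)$,
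$$\E[W_m;B]\le(2D)^m\P(B)+\E W_{m+1}/D\longrightarrow0 .$$
Off $B$, an occurring tuple of length at most $m+1$ is good as soon as its pairs are good. Thus $W_{m+1}\ge W_m(W-mV)$ off $B$, and for every $z>0$,
$$W_m\le W_m\1_B+(mV+z)^m+W_{m+1}/z .$$
The middle term is bounded in $L^2$ by (P4), and $z$ is arbitrary. This proves the claim.

Let $m=m_1+\dots+m_u$, and let $W'\le W_m$ count the occurring good tuples in $I_1^{m_1}\times\dots\times I_u^{m_u}$. By (P5) and \eqref{count}, $\E W'\to\prod_ay_a^{m_a}$. The event $B^c\cap\{V\le1\}$ has probability tending to one. On it, $W'$ is the product of the falling factorials, of orders $m_1,\dots,m_u$, of the $u$ counts. These counts are tight. By uniform integrability, every subsequential limit has mixed factorial moments $\prod_ay_a^{m_a}$, and these moments determine the stated law.
\QED

In the next lemma the source may depend on $N$, and rare levels refer to the limiting values of $p$ and $\rho$. Let $\omega(s)$ be the mean number, per unit time, of switches that are followed by another switch within time $s$.

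\begin{lemma}\label{array}
The conclusion of Theorem \ref{visits}, with $T=T_N$, holds if \eqref{berman} is replaced by the following conditions.
\begin{enumerate}
\item[\rm(S1)] $\mu$ and $\nu$ have positive finite limits, and $\lim_{s\downarrow0}\limsup_N\omega(s)=0$.
\item[\rm(S2)] $\limsup_N\sup_{t\ge s}|r(t)|<1$ for every $s>0$.
\item[\rm(S3)] For some positive $\eps_N\to0$, we have $N|r(t)|\le\eps_N(1+\log^+(T/t))$ for all $t\ge e^{\eps_NN}$.
\end{enumerate}
\end{lemma}

{\it Proof. Step 1: the events.} Fix $\eta\in(0,1)$ and $R>1$, and put $h=\eta/N$. Let $I$ consist of the pairs $(t,k)$, where $t$ is in the grid $h\mathbb Z\cap[0,RT]$ and $k$ is one of the given levels. Then $|I|\asymp NT\asymp1/\pi_k$ and $\log T\asymp N$. Take $n=N$. Let $K=o(N)$ tend to infinity slowly, as specified in Step 4. With $x=k/N$, define
\begin{align*}
A_{t,k}&=\{X_t=k,\ X_s\ne k\text{ for all }s\in[t+h,t+K/N]\},\\
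w_{t,k}&=1+\frac{x-p}{pq}(\xi_t-p).
\end{align*}
The variable $w_{t,k}$ takes the values $x/p$ and $(1-x)/q$. So (P1) holds; for $k=0$ this uses $\lim q>1/2$. Condition (P2) follows from (S3). On $\{X_t=k\}$, the product of the $N$ copies of $w_{t,k}$ equals $\pi_k^*/\pi_k$, where
$$\pi_k^*=\P({\rm Bin}(N,x)=k)\ge1/(N+1).$$
Markov's inequality now gives (P3).

{\it Step 2: proof of (P4).} Let $\mathcal N$ count the switches of one source in $(0,s]$. Since $\E(\mathcal N-1)^+\le s\omega(s)$, for $u\in\{0,1\}$ we have
\begin{equation}\label{short}
|\P(\xi_0=u,\mathcal N=1)-\beta s|\le2s\omega(s),\qquad \P(\mathcal N\ge2)\le s\omega(s).
\end{equation}
Also $\P(\xi_0\ne\xi_s)=2pq(1-r(s))$. With (S1) and (S2) this gives, for large $N$ and all $s\ge0$,
$$1-r(s)\ge c(s\wedge1),\qquad 1+r(s)\ge c .$$
Given $X_0=k$, the increment $X_s-k$ is a difference of independent binomial variables with means $m_+=N(1-x)p(1-r(s))$ and $m_-=Nxq(1-r(s))$. Chernoff's bound gives
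\begin{equation}\label{return}
\P(X_s=k\mid X_0=k)\le e^{-(\sqrt{m_+}-\sqrt{m_-})^2}\le e^{-cN(s\wedge1)} .
\end{equation}
If there are two levels, let $k$ be the one nearer to $pN$ and $k'$ the other. Given $X_0=k$, the mean of $X_s$ is $N(p+r(s)(x-p))$, which differs from $k'$ by at least $cN$. Hoeffding's inequality gives $\P(X_s=k'\mid X_0=k)\le e^{-cN}$ for all real $s$.

By (P2), the probability that some occurring bad pair has different levels, or times more than $1$ apart, is therefore at most $e^{-cN}$. This event contributes $o(1)$ to each moment of $V_\delta\le e^{o(N)}$. Outside it, $V_\delta>v\ge1$ requires two occurring indices of the same level at a distance between $\max(K/N,vh/2)$ and $1$. By \eqref{return} this has probability at most $Ce^{-c(K+v)}$. Hence (P4) holds.

{\it Step 3: correlations of higher order.} Fix $m$, and let $\langle\cdot\rangle$ denote the average over tuples $((t_j,k_j))_{j\le m}\in I^m$. We say that a statement holds for {\it most} tuples if it holds uniformly outside a proportion $o(1)$ of them. Put
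$$\chi_t=\xi_t-p,\qquad G=\max_{|J|\ge2}\Big|\E\prod_{j\in J}\chi_{t_j}\Big|,$$
with $G=0$ if $m=1$. A $\delta$-good tuple has $G\le C\delta$. Constants in this step do not depend on $\delta$ or on the even integer $i$.

Let $\bar r_i$ be the average of $r(t-s)^i$ over two grid times. For $v\ge1$, the proportion of pairs with $|t-s|\le v$ is at most $Cv/T$. So (S3) gives
\begin{equation}\label{ri}
\bar r_i\le C\,i!\,(\eps_N/N)^i+e^{-cN}.
\end{equation}
Let $f$ be a bounded functional of the source, and let superscripts denote independent copies. Let $\Theta$ be the grid average of $\chi^1_t\cdots\chi_t^i$. Then $|\Theta|\le1$ and $\E\Theta^2\le\bar r_i$. The average of $(\E f\chi_{s_1}\cdots\chi_{s_l})^i$ over grid times $s_1,\dots,s_l$ equals $\E[f^1\cdots f^i\Theta^l]$. Taking $f=1$ and $l\ge2$, we get
\begin{equation}\label{Gi}
\langle G^i\rangle\le2^m\bar r_i .
\end{equation}
Taking $i=2$ and $l\ge1$, we get by the Cauchy--Schwarz inequality
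\begin{equation}\label{fi}
\mathop{\rm avg}_{s_1,\dots,s_l}(\E f\chi_{s_1}\cdots\chi_{s_l})^2\le \bar r_2^{1/2}\,\E f^2=o(1/N)\,\E f^2 .
\end{equation}
By \eqref{ri} and \eqref{Gi}, $NG=o(1)$ for most tuples.

Next fix $a>0$. On good tuples, the terms of the series of $\cosh(aNG)$ beyond order $i_0=\lceil Ca\delta N\rceil$ sum to at most $1$. Therefore
\begin{equation}\label{expG}
\langle e^{aNG}\1_{\rm good}\rangle\le C+C\sum_{i\le i_0}(a\eps_N)^i+Ce^{-cN}\sum_{i\le i_0}\frac{(aN)^i}{i!}=O(1)
\end{equation}
if $\delta$ is small enough. Indeed, the last sum is at most $(eaN/i_0)^{i_0}=\exp(O(\delta\log(1/\delta))N)$.

Call $(\xi_{t_1},\dots,\xi_{t_m})$ the {\it pattern} of the source, and put $p_1=p$, $p_0=q$. Expanding $\1\{\xi_t=u\}=p_u\pm\chi_t$ shows that a pattern $(u_j)$ has probability $\prod_jp_{u_j}+O(G)$. Let $E=\{X_{t_j}=k_j\text{ for all }j\}$ and $Z=\E\prod_jw_{t_j,k_j}=1+O(G)$. Obtain $\tilde\P$ by tilting each source with the density $Z^{-1}\prod_jw_{t_j,k_j}$. Then
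\begin{equation}\label{tilt}
\frac{\P(E)}{\prod_j\pi_{k_j}}=Z^N\,\frac{\tilde\P(E)}{\prod_j\pi^*_{k_j}} .
\end{equation}
Under $\tilde\P$, the pattern law is within a factor $1+O(G)$ of the product of the Bernoulli laws with parameters $x_j=k_j/N$. Coordinates with $k_j=0$ vanish identically. To the other coordinates we apply the lattice local limit theorem, which is uniform over laws on a fixed discrete cube whose atoms are bounded below. It shows that the last fraction in \eqref{tilt} is bounded on good tuples for small $\delta$, and tends to $1$ when $NG\to0$. Thus the left side of \eqref{tilt} is $1+o(1)$ for most tuples. By \eqref{expG}, its restriction to good tuples has bounded mean square.

{\it Step 4: proof of (P5).} For the moment keep $K$ fixed. Apply \eqref{fi}, averaging over times other than $t_j$, to the indicator that $\xi_{t_j}=u_j$ and there is exactly one switch in $(t_j,t_j+s/N]$. Together with \eqref{short}, this gives for each fixed $s$ and most tuples
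\begin{multline}\label{one}
\P\big(\text{pattern }u,\text{ exactly one switch in }(t_j,t_j+s/N]\big)\\
=\frac{\beta s}N\prod_{i\ne j}p_{u_i}+o(1/N).
\end{multline}

For most tuples, the windows $(t_j,t_j+K/N]$ are disjoint, and a source switches twice in their union with probability $o(1/N)$. For two switches in one window, this bound is \eqref{short}. For two given windows, the average probability is $\E\Phi^2$, where $\Phi\le1$ is the proportion of grid times whose window contains a switch. We have $\E\Phi\le C/N$. For fixed $s$, the switches not followed by another within time $s$ contribute at most $C/(sN)$ to $\Phi$. The contribution of the other switches has mean at most $C\omega(s)/N$. Hence
$$N\,\E\Phi^2\le C/(sN)+C\omega(s),$$
and (S1) gives $\E\Phi^2=o(1/N)$.

Given their patterns, the sources are independent. On $E$, exactly $k_j$ of them have $u_j=1$. Use \eqref{one} for rational $s$, and the Poisson limit theorem for superpositions of independent sparse point processes \cite[Section 11.2]{DV}. For most tuples, conditionally on $E$, the upward and downward jumps in the windows converge, after time is multiplied by $N$, to $2m$ independent Poisson processes. Their rates are the limits of $(1-x_j)\nu$ and $x_j\mu$.

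Let $\vartheta_k>0$ be the probability that the random walk with the limiting rates of level $k$ avoids its starting point during $[\eta,\infty)$. By a diagonal argument we may let $K\to\infty$ so slowly that, for every $m$ and most tuples,
$$\P\Big(\bigcap_jA_{t_j,k_j}\Bigm|E\Big)=\prod_j\vartheta_{k_j}+o(1).$$
In particular $\P(A_{t,k})\sim\vartheta_k\pi_k$. By Step 3, the ratio $\P(\bigcap_jA_{t_j,k_j})/\prod_j\P(A_{t_j,k_j})$ is $1+o(1)$ for most tuples, and its restriction to good tuples has bounded mean square. This proves (P5).

{\it Step 5: removal of the grid.} Let $v_k=\lim|x\mu-(1-x)\nu|$. By Lemma \ref{poisson}, the occurring times of level $k$, divided by $T$, converge on $[0,R]$ to a Poisson process of rate $y\vartheta_k/(\eta v_k)$. For two levels the limits are independent. The gambler's ruin formula gives $\vartheta_k/\eta\to v_k$ as $\eta\to0$.

Sojourns of $X$ at $k$ begin at rate $(k\mu+(N-k)\nu)\pi_k$, so their mean number in $[0,RT]$ is bounded. When one source switches, the others are independent and stationary. Given their states, each switches within time $h$ with probability $O(h)$. Hence the mean number of these sojourns that are shorter than $h$ is at most $C\eta+C\omega(h)$, with $C$ independent of $\eta$. The total time spent at $k$ in $[0,RT]$ has mean $O(1/N)$, and $\P(X_0=k)\to0$.

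It follows that, with probability at least $1-C\eta-o(1)$, every visit to $k$ in $[0,(R-1)T]$ lies within distance $1$ of the end of a sojourn that has length at least $h$ and is followed by no visit within time $K/N$. The last grid time in such a sojourn occurs. Conversely, every occurring time is a visit. Letting $\eta\to0$ and then $R\to\infty$ proves the lemma.
\QED

The last lemma is the usual coupling bound for renewal processes (see \cite{L}), made uniform under truncation. Let $r_L$ be the correlation function of the renewal source with periods $\tau_0\wedge L$ and $\tau_1\wedge L$. Let $\zeta_L$ be the sum of these two periods, and put $\Psi_L(v)=\E[1+\zeta_L;\zeta_L>v]$.

\begin{lemma}\label{coupling}
If $\tau_0+\tau_1$ is spread out, there are $c,C,L_0$ such that
$$|r_L(t)|\le C\sum_{j\ge1}e^{-cj}\,\Psi_L(ct/j^2),\qquad t>0,\quad L_0\le L\le\infty .$$
\end{lemma}

{\it Proof.} The renewal measure of $\zeta_L$ is bounded on unit intervals, uniformly in $L\ge1$. So the overshoot over any level exceeds $v$ with probability at most $C\sum_{i\ge0}\P(\zeta_L>v+i)\le C\Psi_L(v)$. Since $\Psi_L\le\Psi_\infty$, we can fix $v_0$ for which this is at most $1/2$.

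For some $j_0$, the law of a sum of $j_0$ untruncated cycles dominates a positive multiple of Lebesgue measure on an interval of length $2v_0$. Also $\zeta_L\to\zeta_\infty$ in total variation. Thus, for $L\ge L_0$, two renewal processes started at most $v_0$ apart can be coupled to meet after $j_0$ cycles with probability at least $c$.

Couple a stationary source with one conditioned on $\xi_0=1$. In round one, run each to its first cycle start. In each later round, run the one that is behind to its first cycle start at or after that of the other. Then run both for $j_0$ cycles, using the above coupling if the gap is at most $v_0$. After they meet, use the same periods for both.

Round $j$ is needed with probability at most $Ce^{-cj}$. Given the past, it advances the later clock by more than $v$ with probability at most $C\Psi_L(cv)$. If the sources have not met by time $t$, some round $j$ has advanced that clock by more than $t/(2j^2)$. The probability of not meeting by time $t$ is at least $|\P(\xi_t=1\mid\xi_0=1)-p|=q|r_L(t)|$, and the lemma follows.
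\QED

{\it Proof of Theorem \ref{pair}.} Take any sequence $x=x_N$, and pass to subsequences as needed. For bounded $d$ the result follows from the multivariate central limit theorem. So let $d\to\infty$ and $d\,\P(S_1>x)\to y\in[0,\infty]$. The events $A_t=\{S_t>x\}$ are pairwise independent. The union bound settles $y=0$, and Chebyshev's inequality settles $y=\infty$. For $0<y<\infty$ it suffices to verify Lemma \ref{poisson} with $I=\{1,\dots,d\}$.

Here $\P(S_1>x)\ge b^N$. By \eqref{dim} we may therefore assume that $N^{-1}\log d$ has a finite limit $\ell\le\log(1/b)$, with equality only if $b>1/2$. Put $\phi(\theta)=\E e^{\theta Y_1}$. We choose a block length $a$ and a tilt $\theta>0$ as follows.
\begin{enumerate}
\item[(i)] If $0<\ell<\log(1/b)$, take $a=1$. By Cram\'er's theorem, $x/N$ tends to the point $x_*$ above the mean at which the rate function equals $\ell$. Take $\theta$ with $\theta x_*-\log\phi(\theta)=\ell$.
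\item[(ii)] If $\ell=\log(1/b)$, take $a=1$ and shift the right endpoint of $F$ to $0$. Then $x=o(N)$ by Cram\'er's theorem. Let $\theta\to\infty$ so slowly that $\theta x=o(N)$. Then $\phi(\theta)\to b$.
\item[(iii)] If $\ell=0$, normalize $F$ to have mean $0$ and variance $1$. The moderate deviation principle gives $x\sim\sqrt{2N\log d}$. Take $a=[N/\log d]$ and $\theta=\sqrt{2/a}$.
\end{enumerate}
Put $n=[N/a]$. In all three cases,
\begin{equation}\label{chern}
\log d\asymp n,\qquad e^{-\theta x}\phi(\theta)^N=d^{-1}e^{o(n)} .
\end{equation}

Write $S=Z^0+Z^1+\dots+Z^n$, where each of $Z^1,\dots,Z^n$ is a block of $a$ summands and $Z^0$ contains the rest. Put $w^i_t=e^{\theta Z^i_t}/\E e^{\theta Z_t^i}$ and $w_t=w_t^1$. Each moment of $w^i_t$ is uniformly bounded. The law of $w_t$ is a fixed law of type (I) in case (i), tends to a law of type (II) in case (ii), and tends to a lognormal law in case (iii). So (P1) holds. Pairs of distinct indices are good, which gives (P2) and (P4).

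By \eqref{chern}, $\prod_{i=0}^nw_t^i\ge de^{o(n)}$ on $A_t$. Thus, for fixed $l$ and $0<s\le1$,
\begin{equation}\label{markov}
\P\Big(\bigcap_{j\le l}A_{t_j}\Big)\le d^{-sl}e^{o(n)}\Big(\E\prod_{j\le l}w_{t_j}^s\Big)^n .
\end{equation}
The choice $s=1-1/l$ gives (P3).

It remains to prove (P5). For an $m$-tuple and upper half-lines $B_1,\dots,B_m$, put
$$\Delta^i=\P(Z^i_{t_j}\in B_j\text{ for all }j)-\prod_j\P(Z^i_{t_j}\in B_j).$$
For fixed $j$, the centered indicators of $\{Z^i_t\in B_j\}$, $t\le d$, are orthogonal. Telescoping over $j$ and using Bessel's inequality, we see that the mean square of $\Delta^i$ over all tuples is at most $m^2/d$.

Let $\eps=1/(2m+4)$ and $u=\lceil d^\eps\rceil$. Using quantiles of $Z_1^i$, choose $O(u)$ open or closed half-lines, including $\emptyset$ and $\R$, such that every $(z,\infty)$ lies between two of them whose probabilities differ by at most $1/u$. Apply Chebyshev's inequality, with threshold $1/u$, to each choice of $m$ of them. The blocks have at most two different laws. So, outside an exceptional proportion $O(u^{m+2}/d)=O(d^{-1/2})$ of tuples, $|\Delta^i|\le Cd^{-\eps}$ for all $i$ and all $B_j=(z_j,\infty)$.

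The moment bounds on $w^i_t$ also give $|\Delta^i|\le C\prod_j(e^{-\theta z_j}\E e^{\theta Z_1^i})^2$. Taking the geometric mean of the two bounds, we obtain for nonexceptional tuples
\begin{equation}\label{swap}
|\Delta^i|\le Cd^{-\eps/2}\prod_j\big(e^{-\theta z_j}\E e^{\theta Z_1^i}\big).
\end{equation}

Following Lindeberg's method, replace the vectors $(Z^i_{t_j})_{j\le m}$, one block at a time, by vectors with independent coordinates and the same marginals. In each replacement condition on the other blocks, and use \eqref{swap} with $z_j$ equal to $x$ minus the sum of their $j$th coordinates. A good tuple has $\E\prod_jw_{t_j}\le1+2^m\delta$. Hence, by \eqref{chern}, a good nonexceptional tuple satisfies
$$\Big|\P\Big(\bigcap_jA_{t_j}\Big)-\prod_j\P(A_{t_j})\Big|\le d^{-m-\eps/2}e^{o(n)}(1+2^m\delta)^n .$$
For good exceptional tuples use \eqref{markov} with $s=1$. The sum in (P5) is then at most $(d^{-\eps/2}+d^{-1/2})e^{o(n)}(1+2^m\delta)^n$, which tends to $0$ for small $\delta$.
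\QED

{\it Proof of Theorem \ref{visits}.} We check Lemma \ref{array}. Dominated convergence gives (S1). The function $r$ is continuous and tends to $0$. If $|r(s)|=1$ for some $s>0$, then $r(2js)=1$ for every integer $j$, which is impossible. This gives (S2). Finally, \eqref{berman} implies that $N\sup_{t\ge e^{\eps N}}|r(t)|\to0$ for every $\eps>0$. So (S3) holds if $\eps_N\to0$ slowly enough.
\QED

{\it Proof of Theorem \ref{height}.} For later use, we allow the source to depend on $N$. We assume only (S1)--(S3) with $T=1/\lambda_N(0)$, and $\lim\rho<1$. The constants $a_N$ and $\kappa$ are evaluated at the current value of $\rho$.

By monotonicity in $k$, it suffices to treat subsequences along which $k-a_N$ converges. Stirling's formula gives
$$T\lambda_N(k)=\Big(\frac{k}{\rho N}-\frac{N-k}N\Big)\binom Nk\rho^k\sim e^{-\kappa(k-a_N)}\longrightarrow y\in(0,\infty).$$
By Lemma \ref{array}, the sets $T^{-1}\mathcal Z_N(0)$ and $T^{-1}\mathcal Z_N(k)$ converge to independent Poisson sets $\mathcal P_0$ and $\mathcal P_1$ of rates $1$ and $y$. By Skorokhod's representation we may assume almost sure convergence.

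Let $z<z'$ be consecutive points of $\mathcal P_0$ with $z\in(0,1)$. For large $N$ there is a busy period whose rescaled endpoints approach $z$ and $z'$. It reaches $k$ exactly when $\mathcal P_1$ meets $(z,z')$. The mean number of these gaps that meet $\mathcal P_1$ is $y/(1+y)$, and the mean number that do not is $1/(1+y)$.

By \eqref{palm} and stationarity, $\P(H_N\ge k)$ is the mean number of busy periods that start in $(0,T]$ and reach $k$. Likewise $\P(H_N<k)$ is the mean number that start there and do not reach $k$. Fatou's lemma gives
$$\liminf\P(H_N\ge k)\ge\frac y{1+y},\qquad \liminf\P(H_N<k)\ge\frac1{1+y}.$$
The two bounds sum to one, so both are limits. This is \eqref{logistic}.
\QED

{\it Proof of Theorem \ref{renewal}. Step 1: truncated sources.} Truncating both periods at $L$ changes $\rho$ to
$$\rho(L)=\rho\,\frac{1-\psi_1(L)}{1-\psi_0(L)}.$$
By \eqref{tail}, the functions $s\mapsto\psi_i(e^s)$ are locally Lipschitz with derivative $o(1/s)$. Put $\ell=\log(1+\rho)$. For large $n$, the equation $nt=(1+\rho(t))^n$ therefore has a unique solution $t_n$ with $\log t_n\in[\ell n/2,2\ell n]$, and $\log(t_{n+1}/t_n)\to\ell$. Fix $R\ge1$ and put $L_n=Rt_n$. Then
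\begin{equation}\label{slow}
\psi_i(L_n)-\psi_i(t_n)=o(1/n),\qquad \psi_i(t_{n+1})-\psi_i(t_n)=o(1/n).
\end{equation}
Let $\hat a_n=a_n(\rho(t_n))$. Implicit differentiation gives
\begin{equation}\label{deriv}
\partial a_n/\partial\rho\sim n\alpha/(\rho\kappa),
\end{equation}
locally uniformly in $\rho\in(0,1)$. Hence $a_n(\rho(L_n))=\hat a_n+o(1)$ and $\hat a_{n+1}-\hat a_n\to\alpha$.

Consider $n$ sources truncated at $L_n$. Their time scale is $T=1/\lambda_n(0)\sim t_n/\nu$. Condition (S1) is immediate. By Lemma \ref{coupling}, $r_L(t)\to0$ as $t\to\infty$, uniformly in $L\ge L_0$. Also $r_L\to r$ locally uniformly, and $|r(t)|<1$ for $t>0$ as before. So (S2) holds.

To check (S3), let $\eps_n\ge n^{-1/2}$ tend to zero so slowly that $\P(\tau_0+\tau_1>v)\le\eps_n^2/(nv)$ for all $v\ge e^{\eps_nn/2}$. This is possible by \eqref{tail}. For such $v$, integration of the tail up to $2L_n$ gives
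$$n\Psi_{L_n}(v)\le\eps_n^2\big(2+\log^+(2L_n/v)\big).$$
For $t\ge e^{\eps_nn}$, use this bound in the terms $j\le n$ of Lemma \ref{coupling}. The other terms sum to $O(e^{-cn})$, and (S3) follows.

By the preceding proof, the height of this truncated system satisfies \eqref{logistic} with centre $\hat a_n$. Its typical busy period has mean length at most $T$. So it ends before $L_n$ with probability at least $1-1/(\nu R)-o(1)$.

{\it Step 2: sources that stay off.} Return to the $N$ original sources, at the start of a typical busy period. One source begins an on period. The others have independent residual off periods with tail $\psi_0$. Let $Q(n)$ count the residuals that are at least $L_n$. Let $M$ be the largest $n\in[N/2,N]$ with $n+Q(n)\le N$. It exists with probability tending to one. Since $Q$ is nonincreasing, maximality gives $M+Q(M)=N$.

The event $\{M=n\}$ depends only on which residuals are at least $L_n$ and on their values. Given this information, the other $n-1$ residuals are independent and conditioned to be below $L_n$. This conditional law is exactly the stationary residual law of $\tau_0\wedge L_n$. Moreover, truncating at $L_n$ the periods that begin at nonnegative times changes nothing before time $L_n$. Thus, given $M=n$, the process agrees on $[0,L_n)$ with the system of Step 1, observed from the start of a typical busy period. Consequently,
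\begin{equation}\label{reduce}
\limsup_N\ \sup_k\Big|\P(H_N\ge k)-\E\frac1{1+e^{\kappa(k-\hat a_M)}}\Big|\le\frac1{\nu R},
\end{equation}
where $M$ is set equal to $N$ if it does not exist.

Let $n_N\sim N$ be the largest $n\le N$ with $n+N\psi_0(t_n)\le N$, and put $\sigma_N^2=N\psi_0(t_{n_N})$. Then $0\le N-n_N-\sigma_N^2<1$. The variable $Q(n)$ is binomial, and \eqref{slow} gives
\begin{equation}\label{meanQ}
\E Q(n)=\sigma_N^2+o(1+|n-n_N|),\qquad N/2\le n\le2N .
\end{equation}
Let $v=o(N)$ be a large integer. If $M<n_N-v$, then $Q(n_N-v)>\sigma_N^2+v$. If $n_N+v\le M\le n_N+2v$, then $Q(n_N+2v)\le\sigma_N^2+1-v$. By Chebyshev's inequality, each event has probability at most $C(\sigma_N^2+v)/v^2$. Summing the second bound over dyadic $v\le N-n_N$, we find that $(M-n_N)/(1+\sigma_N)$ is tight.

Monotonicity of $Q$ and \eqref{meanQ} now give $Q(M)-Q(n_N)=o_{\P}(1+\sigma_N)$. Since $M=N-Q(M)$,
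$$\hat a_M=\tilde a_N-\alpha Q(n_N)+o_{\P}(1+\sigma_N),\qquad \tilde a_N:=\hat a_{n_N}+\alpha(N-n_N).$$
Neither $\tilde a_N$ nor $\sigma_N$ depends on $R$. The binomial variable $Q(n_N)$ has mean $\sigma_N^2+o(1)$, and its success probability tends to zero. Letting $R\to\infty$ in \eqref{reduce}, we obtain two conclusions, valid along any subsequence.
\begin{enumerate}
\item[(A)] If $\sigma_N\to\infty$, then $(H_N-\tilde a_N+\alpha\sigma_N^2)/(\alpha\sigma_N)$ converges to the standard normal law.
\item[(B)] If $\sigma_N\to\sigma<\infty$, then \eqref{mixture} holds with $\Pi$ Poisson of mean $\sigma^2$.
\end{enumerate}

{\it Step 3: proof of (b) and (c).} Since $\log t_{n_N}\sim\ell N$, statements (A) and (B) give (c) and the sufficiency in (b). For the necessity, suppose that $\psi_0(t)\log t$ is bounded along a sequence $t\to\infty$. For $N=\lceil2\ell^{-1}\log t\rceil$ we eventually have $t_{n_N}\ge t$, so $\sigma_N$ is bounded along these $N$. By (B), $H_N$ has an atom of mass bounded below along a subsequence. No centering and scaling can then converge to a continuous law.

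{\it Step 4: proof of (a).} If $(\psi_0(t)+\psi_1(t))\log t\to0$, then \eqref{tail} gives $\Psi_\infty(t)=o(1/\log t)$, and Lemma \ref{coupling} gives \eqref{berman}. By Theorem \ref{height}, \eqref{berman} implies \eqref{logistic}.

Finally assume \eqref{logistic}. Then $H_N-a_N$ is tight, so $\sigma_N$ and $\tilde a_N-a_N$ are bounded by (A) and (B). Take a subsequence along which $\sigma_N\to\sigma$, $\tilde a_N-a_N\to\Delta$ and $a_N-[a_N]\to s$. Put $Y=e^{\kappa(\alpha\Pi-\Delta)}$, with $\Pi$ as in (B). Comparing \eqref{logistic} with \eqref{mixture} gives
$$\E\frac1{1+zY}=\frac1{1+z}\qquad\text{for all }z=e^{\kappa(j-s)},\ j\in\mathbb Z .$$
Letting $z\to0$ and $z\to\infty$, we get $\E Y=\E Y^{-1}=1$. Hence $Y=1$ almost surely, so $\sigma=\Delta=0$.

Thus $\sigma_N\to0$ and $\tilde a_N-a_N\to0$ along the full sequence. It follows that $N\psi_0(t_N)\to0$ and $N-n_N=O(1)$, and so $\hat a_N-a_N\to0$. By \eqref{deriv}, $N(\rho(t_N)-\rho)\to0$, and therefore $N\psi_1(t_N)\to0$ as well. The functions $\psi_i$ are nonincreasing and $\log t_N\sim\ell N$, so $(\psi_0(t)+\psi_1(t))\log t\to0$.
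\QED

\begin{thebibliography}{99}
\bibitem{A} D. Aldous, {\it Probability Approximations via the Poisson Clumping Heuristic}, Springer, 1989.
\bibitem{AMS} D. Anick, D. Mitra and M. M. Sondhi, Stochastic theory of a data-handling system with multiple sources, {\it Bell System Tech. J.} 61 (1982), 1871--1894.
\bibitem{BGK} G. Ben Arous, V. Gayrard and A. Kuptsov, A new REM conjecture, arXiv:math/0612373.
\bibitem{B} S. M. Berman, Limit theorems for the maximum term in stationary sequences, {\it Ann. Math. Statist.} 35 (1964), 502--516.
\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato, Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors, {\it Ann. Statist.} 41 (2013), 2786--2819.
\bibitem{CF} F. Concetti and S. Franchini, REM universality for linear random energy, arXiv:2604.06122.
\bibitem{DV} D. J. Daley and D. Vere-Jones, {\it An Introduction to the Theory of Point Processes}, Vol. II, 2nd ed., Springer, 2008.
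\bibitem{FR} M. Feuillet and P. Robert, On the transient behavior of Ehrenfest and Engset processes, {\it Adv. in Appl. Probab.} 44 (2012), 562--582.
\bibitem{HHLT} J. Hao, H. Huang, G. Livshyts and K. Tikhomirov, Distribution of the minimal distance of random linear codes, arXiv:1912.12833.
\bibitem{K} A. Kontorovich, Decoupling maximal inequalities, arXiv:2302.14150.
\bibitem{LLR} M. R. Leadbetter, G. Lindgren and H. Rootz\'en, {\it Extremes and Related Properties of Random Sequences and Processes}, Springer, 1983.
\bibitem{L} T. Lindvall, {\it Lectures on the Coupling Method}, Wiley, 1992.
\bibitem{LM} N. Linial and J. Mosheiff, On the weight distribution of random binary linear codes, {\it Random Structures Algorithms} 56 (2020).
\bibitem{MY} Y. Mittal and D. Ylvisaker, Limit distributions for the maxima of stationary Gaussian processes, {\it Stochastic Process. Appl.} 3 (1975), 1--18.
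\bibitem{V} L. A. Videla, On the expected maximum of a birth-and-death process, {\it Statist. Probab. Lett.} (2020).
\bibitem{WWZ} F. Wang, X.-Y. Wu and R. Zhu, A note on the asymptotic behavior of the height for a birth-and-death process, arXiv preprint, December 2019.
\end{thebibliography}

\end{document}
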